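# A CLASS OF PIECEWISE LINEAR MODELS WITH A NEARLY MAXIMUM NUMBER OF MEMORIES AT EVERY SMALL NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brain-State-in-a-Box network of $n$ neurons, subject to noise of amplitude $r$, can keep at most $r^{-n}$ memories apart. We show that this bound is nearly attained, at all small noise levels at once and without exact tuning of the weights. For every $n>1200$ there is a nonempty open set of $n\times n$ connecting matrices, each of which has, for all small $r$, at least $r^{-(n-1200)}$ attracting cycles that withstand arbitrary noise of amplitude $r$.

## 1. INTRODUCTION

The Brain-State-in-a-Box model [1] stores information in the attractors of a saturated linear map of a hypercube. Botelho [5] proved that a network of $n$ neurons has either a continuum of fixed points or at most $3^n-2^n+1$ of them, and that the networks attaining this bound have $2^n-1$ stable ones.

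Neither alternative gives a reliable analog memory. Isolated fixed points hold at most $\log_23$ bits per neuron, however quiet the neurons are. A continuum holds arbitrarily many bits, but noise makes the state drift along it, and a small change of the weights typically destroys it. The latter defect is the fine-tuning problem of analog memory [15]. The usual remedy is to settle for a fixed finite set of states [10].

Several results allow infinitely many attractors. Networks with exact rational weights can operate unbounded stacks [16]. Piecewise linear maps have infinitely many attracting cycles at certain parameters of codimension three [17], [18]. Smooth maps have them on locally residual sets [14], and throughout suitable generic or dense families [2], [3], [12]. These results do not say how many attractors of an imprecisely built network withstand a given noise. That number is always finite, which is the reason noisy analog systems behave as finite automata [11].

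Here we determine the largest possible order of that number, up to an additive constant in the exponent. Volume allows $n\log_2(1/r)$ bits at noise level $r$. Theorem 3.1 gives networks that hold $(n-1200)\log_2(1/r)$ bits forever. The same network serves for all small $r$. All of its $n^2$ weights may be perturbed, by an amount that does not shrink with $r$.

The proof constructs a piecewise affine machine that simulates a copy of itself while cancelling its own errors. Several ideas are borrowed. Storing stacks in real numbers comes from [13] and [16], and error-correcting self-simulation from [8] and [7]. Cancelling static errors along Eulerian paths comes from quantum control [19], [9] (see also [6]). Lemma 4.2 is an integral form of Weil's rigidity argument [20]. Choosing a branch that returns the parameters to a fixed set is in the spirit of blenders [4]. No theorem from these papers is needed below.

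## 2. BASIC DEFINITIONS AND NOTATION

Let $\sigma(t)=\min(1,\max(0,t))$ and $\mathcal H=[0,1]^n$. The network with connecting matrix $\mathbf W$ is the map $T(\mathbf x)=\sigma(\mathbf W\mathbf x)$ of $\mathcal H$, with $\sigma$ applied to each coordinate. We use the maximum norm and its operator norm.

**Definition 2.1.** An *$r$-orbit* is a sequence in $\mathcal H$ with $\|\mathbf x_{t+1}-T(\mathbf x_t)\|\le r$. An *$r$-memory* is a nonempty set that no $r$-orbit can leave. A cycle of $T$ is *$r$-stable* if it is asymptotically stable and its basin contains every point reachable from it by an $r$-orbit.

The points reachable from an $r$-stable cycle form an $r$-memory, and distinct cycles give disjoint memories.

**Proposition 2.1.** *For $r\le1$, a network has at most $r^{-n}$ pairwise disjoint $r$-memories.*

*Proof:* Each contains the intersection of $\mathcal H$ with a ball of radius $r$ centered in $\mathcal H$. This intersection has volume at least $r^n$. □

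Fix an integer $m\ge9$ prime to $10$, and put $d=m+8$ and $\Lambda=\mathbf Z[1/(2d)]$. We write $e_i$ for the basis vectors of $\mathbf R^d$, $e_{ij}$ for the matrix units, and $u_{ij}(t)=I+te_{ij}$ for $i\neq j$.

Let $\Gamma_0$ be the group generated by the $u_{ij}(1)$ and the multiplications of one coordinate by $-1$, $2$ or $d$. It contains $u_{ij}(t)$ for every $t\in\Lambda$. Since $\Lambda$ is Euclidean, these matrices generate $SL_d(\Lambda)$. Let $\Gamma$ be the group of affine maps with linear part in $\Gamma_0$ and translation part in $\Lambda^d$.

The coordinates $x_9,\dots,x_d$ form the *ring*. We use four permutations of the coordinates:

- $\rho$ shifts the ring cyclically, moving $x_9$ to place $10$ and $x_d$ to place $9$;
- $\pi_8$ replaces $(x_1,\dots,x_8)$ by $(x_2,\dots,x_8,x_1)$;
- $\pi'$ exchanges coordinate $5$ successively with $9,10,\dots,d$;
- $\pi=\pi_8\pi'$, a $d$-cycle that moves $x_8$ to place $7$.

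Let $G$ be the group generated by $\pi$ and the sign changes. Its order $d2^d$ is invertible in $\Lambda$.

Let $\mathfrak g$ be the space of affine maps $E(x)=Xx+\xi$ with $\operatorname{tr}X=0$. If $\gamma\in\Gamma$ has linear part $L$, put $\gamma^*E=L^{-1}E\circ\gamma$. Then $(\gamma\gamma')^*=\gamma'^*\gamma^*$, and

$$\sum_{g\in G}(\gamma g)^*=0\quad\text{on }\mathfrak g.\tag{2.1}$$

Indeed, summing over the sign changes kills $\xi$ and the off-diagonal part of $X$. Summing over the powers of $\pi$ kills a traceless diagonal.

**Definition 2.2.** A finite family in $\Gamma$, with repetitions allowed, is *even* if the following holds for every matrix $L$. The numbers of members with linear parts $L$ and $-L$ are either both zero, or both at least $3$ and within a factor $2$ of each other.

**Remark 2.1.** An integer combination of elements of $\Gamma$ becomes an even family when we add sufficiently many copies of the cosets $\gamma G$, for $\gamma$ in its support. By (2.1), this does not change the sum of the $\gamma^*$.

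## 3. NETWORKS WITH A NEARLY MAXIMUM NUMBER OF MEMORIES

**Theorem 3.1.** *For every $n>1200$ there are a nonempty open set $\mathcal U\subset\mathbf R^{n\times n}$ and $r_0>0$ such that, for all $\mathbf W\in\mathcal U$ and $0<r<r_0$, the network has at least $r^{-(n-1200)}$ cycles that are $r$-stable.*

Distinct $r$-stable cycles are more than $r$ apart. We therefore obtain a persistent substitute for a continuum of fixed points.

**Corollary 3.1.** *For every $\mathbf W\in\mathcal U$, the union of the attracting cycles has lower box dimension at least $n-1200$.*

The network will run a piecewise affine machine on $\mathbf R^d$, which we now describe. Section 4 provides two constants $C_1\ge1$ and $K_1$ that depend only on $m$. Take a power of two $K\ge2^{m+10}C_1$, and set

$$\lambda=2^{13},\qquad R=\lambda K,\qquad \tau=2^{-m-2}K,\qquad \mu=\frac{\tau}{10R},\qquad \mathcal B=[-R,R]^d.$$

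To *push* a digit $c\in\{0,\dots,60\}$ on a coordinate is to apply $x\mapsto x/\lambda+cK$. To *pop* it is to apply the inverse map. If digits are pushed on a value of modulus at most $C_1$, the result is within $K/128$ of $K$ times the top digit.

Let $\mathcal G$ consist of six maps: the exchange of $x_7$ and $x_8$, the map $u_{78}(1)$, and the multiplications of $x_7$ by $-1$, $2$, $d$ and $1/(2d)$. The machine has the following 30 instructions.

- **(I1)** Six scalings: multiply $x_3$, $x_4$ or $x_5$ by $\lambda^{\pm1}$.
- **(I2)** Eight conditional translations: add $-Ke_3$, $Ke_5$, $Ke_6$ or $-Ke_6$ if $x_3>K/2$; add $-Ke_5$ or $Ke_3$ if $x_5>K/2$; add $Ke_4$ or $e_8$ if $x_6>5K/2$.
- **(I3)** For each $g\in\mathcal G$: apply $g$ if $x_6>5K/2$. Three further instructions, *fine*, *up* and *down*, make the same test and do nothing in either case.
- **(I4)** *Probe*: if $x_6>5K/2$, test whether $x_8>0$, and add $Ke_3$ if so and $(K/\lambda)e_3$ if not.
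- **(I5)** The exchanges $\mathsf E_6$ and $\mathsf E_9$ of $x_5$ with $x_6$ and with $x_9$, and two instructions *wait* and *start* that do nothing.
- **(I6)** Two instructions $\mathrm{loop}_+$ and $\mathrm{loop}_-$ with the same action. Compare $x_5$ with $\pm\tau$. If $|x_5|>\tau$ and $\varepsilon=\operatorname{sign}x_5$, *move a digit*: replace $(x_5,x_6)$ by $(2x_5-\varepsilon K,\ (x_6+\varepsilon K)/2)$. Otherwise do nothing.

The digits $1,\dots,60$ name the instructions $c$ and barred copies $\bar c$, with $\bar{\bar c}=c$. The digit $0$ is called *rest*.

One step identifies the top digit of $x_1$ by at most six comparisons with half-integer multiples of $K$. It then makes the tests of the instruction, of which there are at most two. This is a binary tree with 84 leaves. The test at a node $\nu$ is the sign of a function $\ell^0_\nu=(x_i-\text{threshold})/R$. The exception is the second test of *probe*, for which we take $\ell_*^0=x_8$.

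Each leaf $e$ has an affine map $f_e$ of $x_1,\dots,x_9$. It pops the symbol $c$ from $x_1$, pushes $\bar c$ on $x_2$, and carries out the instruction. Barred symbols carry no instruction, except that $\overline{\mathit{start}}$ applies $\pi_8$. Two cases are different:

- The moving leaves of a loop leave $x_1$ and $x_2$ alone, so that the instruction repeats.
- The rest leaf only halves $x_1,\dots,x_9$.

The *exact map* of the leaf is $F^0_e=\rho f_e\rho^9\in\Gamma$. The ring thus turns at every step. Since $m$ is prime to $10$, each ring cell plays the role of $x_9$ once in every $m$ steps.

The two leaves of a conditional translation are called *twins*. So are the two leaves below $\ell^0_*$.

**Definition 3.1.** A *machine* assigns an affine map $F_e$ to each leaf and an affine function $\ell_\nu$ to each node. It is *$\delta$-admissible* if the following hold.

- **(A1)** The coefficients of $F_e$ are within $\delta$ of those of $F_e^0$, and twins have the same linear part.
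- **(A2)** Put $s_e=\log(\det F_e/\det F^0_e)$. The difference $\theta=s_{\mathit{fine},\rm yes}-s_{\mathit{fine},\rm no}$ lies in $(0,\delta^2)$, and $|s_e-k_e\theta|\le\theta$ for all $e$. Here $k_e=\pm3$ for the moving leaves of $\mathrm{loop}_\pm$, $k_e=K_1$ and $-K_1$ for the yes-leaves of *up* and *down*, and $k_e=0$ otherwise.
- **(A3)** Each test has the form $\ell_\nu=\alpha\ell^0_\nu+\beta+\varphi$, where $|\alpha-1|\le\mu$, $|\beta|\le\mu$, and $|\varphi|\le\mu/10$ on $\mathcal B$.

The *domain* $P_e$ consists of the $x\in\mathcal B$ with $\mu\le\pm\ell_\nu(x)\le1$ at every node above $e$, the signs being those that lead to $e$. A point $x$ *follows* a word $e^1e^2\cdots$ if $x\in P_{e^1}$, $F_{e^1}(x)\in P_{e^2}$, and so on.

For a multiple $D$ of $m$, let $\Omega_D$ be the set of words in $\{\pm1\}^{(m-1)D}$ in which every $m$-th digit differs from its predecessor. These words have no run longer than $m$, and $|\Omega_D|\ge2^{(m-2)D}$.

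The next theorem says that an admissible machine can hold any such word while simulating another admissible machine.

**Theorem 3.2.** *There is $C_2=C_2(m)$ such that the following holds for every large multiple $D$ of $m$ and every $\delta<\delta_0(m,D)$. To each $\delta$-admissible machine $(F,\ell)$ and each $\omega\in\Omega_D$ one can assign a $\delta$-admissible machine $(F',\ell')$, an affine bijection $\Phi$ of $\mathbf R^d$, and for each leaf $e$ a word $V_e$ of at most $C_2D$ leaves, so that:*

1. *The composition of the maps $F$ along $V_e$ equals $\Phi F'_e\Phi^{-1}$. If $y\in P'_e$, then $\Phi(y)$ follows $V_e$.*
2. *If $L$ is the linear part of $\Phi$ followed by an initial part of $V_e$, then $\|L\|\le C_2$ and $\|L^{-1}\|\le C_22^D$.*
3. *Given $(F,\ell)$, a bi-infinite concatenation of the words $V_e$ determines $\omega$ and the sequence of leaves $e$.*

The proof occupies the next two sections.

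## 4. WORDS THAT CORRECT THEIR OWN ERRORS

A pass of the machine through its program will act as one of the following *gates*.

| Label | Gates | Exact map |
|---|---|---|
| idle | idle; write | $\pi$; $\ p\mapsto\pi(p+e_8)$ |
| $g\in\mathcal G$ | $g$ | $\pi g$ |
| fine, up, down | one for each label | $\pi$ |
| probe | $\mathrm{probe}_+$, $\mathrm{probe}_-$ | $\pi$ |

The gate idle and the gates in $\mathcal G$ are *basic*. Their exact maps generate $\Gamma_0$ as a monoid, because $\pi$ and the exchange of $x_7,x_8$ generate all permutations.

A *perturbation* replaces each exact gate $a$ by an affine map $\hat a=a+O(\delta)$ with $\det\hat a/\det a=1+O(\delta^2)$. Gates with the same label must keep equal linear parts. The words chosen in this section do not depend on the perturbation. Constants in $O(\cdot)$ may depend on the words and on the constants of the perturbation.

Consider a word $a_1\cdots a_k$, applied from left to right, and an initial map $\gamma_0$, which is the identity unless stated otherwise. Put $\gamma_t=a_t\gamma_{t-1}$ and call $\gamma_{t-1}$ the *frame* of the $t$-th gate. We can write $\hat a=a\circ(\mathrm{id}+E_a)+O(\delta^2)$ with $E_a\in\mathfrak g$ of size $O(\delta)$. Expanding the product gives

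$$\hat a_k\cdots\hat a_1\gamma_0=\gamma_k\circ\Big(\mathrm{id}+\sum_t\gamma_{t-1}^*E_{a_t}\Big)+O(\delta^2).\tag{4.1}$$

**Lemma 4.1.** *Let $U$ be a real vector space. Every additive subgroup $J\subset\mathfrak g\otimes U$ that is invariant under $\Gamma_0$ has the form $\mathfrak{sl}_d(U_1)\oplus U_2^d$, where $U_1$ and $U_2$ are $\Lambda$-submodules of $U$.*

*Proof:* Let $U_1=\{f:(fe_{12},0)\in J\}$. Diagonal conjugations show that this is a $\Lambda$-module. Permutations show that any $e_{ij}$ with $i\neq j$ gives the same module. Conjugating $fe_{ji}$ by $u_{ij}(1)$ yields $f(e_{ii}-e_{jj})\in J$ for $f\in U_1$. Hence $\mathfrak{sl}_d(U_1)\subset J$.

Let $(X,\xi)\in J$. The operator $u_{ij}(1)^*+u_{ij}(-1)^*-2$ sends it to $(-2X_{ji}e_{ij},0)$, so the off-diagonal entries of $X$ lie in $U_1$. The same holds for the conjugate of $X$ by $u_{ij}(1)$, which gives $X_{ii}-X_{jj}\in U_1$. Since $X$ is traceless and $1/d\in\Lambda$, we get $X\in\mathfrak{sl}_d(U_1)$.

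Thus $(0,\xi)\in J$. Applying $1-u_{ij}(1)^*$ gives $(0,\xi_je_i)\in J$. The statement follows with $U_2=\{f:(0,fe_1)\in J\}$. □

**Lemma 4.2.** *For each $\gamma\in\Gamma_0$ there is a word $w_\gamma$ in the basic gates, with exact product $\gamma$, in which the frames of each gate form an even family. The word $w_I$ begins with idle. For every perturbation there is one affine map $H=\mathrm{id}+O(\delta)$ such that each $w_\gamma$ has perturbed product $H\gamma H^{-1}+O(\delta^2)$.*

*Proof:* Consider the directed graph on $\Gamma_0$ with an edge $(\gamma,a)$ from $\gamma$ to $a\gamma$ for each basic gate $a$. For a finite integer chain $z$ put
$$\mathcal D(z)=\sum z(\gamma,a)\,\gamma^*E_a .$$
We regard the $E_a$ as variables, so that $\mathcal D(z)\in\mathfrak g\otimes U$, where $U$ is the space of linear forms in them. The values of $\mathcal D$ on cycles form a subgroup $J$. Right translation of cycles shows that $J$ is invariant, so Lemma 4.1 applies.

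Let $c(\gamma)$ be the class modulo $J$ of the value of $\mathcal D$ on a path from $I$ to $\gamma$. Then
$$c(\gamma\gamma')=c(\gamma')+\gamma'^*c(\gamma).$$
We claim that $c$ is a coboundary, that is, $c(\gamma)=\gamma^*Y-Y$ for some $Y$.

Averaging over the sign changes and subtracting a coboundary, we may assume that $c$ vanishes on them. Since $-I$ is central, $(-I)^*c(\gamma)=c(\gamma)$, so the vector part of $c$ is zero. Put $A=U/U_1$. The map $\gamma\mapsto\tilde\gamma=\gamma(I+c(\gamma))$ is a homomorphism into $GL_d(\Lambda\oplus A)$, where $A^2=0$.

The image $\tilde u_{ij}$ of $u_{ij}(1)$ commutes with the sign changes of the other coordinates, and is inverted by the sign change of $x_i$. It is therefore the identity outside the rows and columns $i,j$, where it has the form
$$\begin{pmatrix}1+a_{ij}&1+b_{ij}\\2a_{ij}&1+a_{ij}\end{pmatrix},\qquad a_{ij},b_{ij}\in A.$$
Let $i,j,k$ be distinct. The $(j,k)$ entry of $\tilde u_{ij}\tilde u_{ik}=\tilde u_{ik}\tilde u_{ij}$ gives $a_{ij}=0$. The relation $[\tilde u_{ij},\tilde u_{jk}]=\tilde u_{ik}$ then gives $b_{ij}+b_{jk}=b_{ik}$. So $b_{ij}=b_i-b_j$, and we may take $\sum b_i=0$. Subtracting a diagonal coboundary makes every $\tilde u_{ij}$ exact.

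Let $h$ multiply $x_i$ by $q\in\{2,d\}$. It commutes with the sign changes, so $c(h)$ is diagonal. The relations $hu_{ij}(1)h^{-1}=u_{ij}(1)^q$ force $c(h)$ to be scalar. Being traceless, it is zero. This proves the claim.

Lift $Y$ to $\mathfrak g\otimes U$. For each $\gamma$ there is now an integer chain $z$, with the boundary of a path from $I$ to $\gamma$, such that $\mathcal D(z)=\gamma^*Y-Y$. Take a closed directed path that visits $\gamma$ and all of $G$, and that uses $(I,\text{idle})$ and every edge of $z$. Let $Z$ be the sum of its right translates by $G$. Its support is connected, and $\mathcal D(Z)=0$ by (2.1).

For large $M$, the chain $z+MZ$ is positive on that support and gives even families. By Euler's theorem it is the chain of a single path from $I$ to $\gamma$. When $\gamma=I$, this path may start with the edge $(I,\text{idle})$. Let $w_\gamma$ be its word. Formula (4.1) gives the assertion with $H=\mathrm{id}+Y$, where $Y$ is evaluated at the actual errors. □

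A *block* is a word $w_\gamma$, or the word $w^+$ obtained from $w_I$ by changing its first gate to write.

**Lemma 4.3.** *There are a constant $C_1=C_1(m)$ and a choice of $H$ such that each $f\in\Gamma$ has a* route*, that is, a nonempty concatenation of blocks with the following properties.*

1. *Its exact product is $f$, and its perturbed product is $HfH^{-1}+O(\delta^2)$.*
2. *If $\|p\|\le2$ and $\|f(p)\|\le2$, every exact partial product sends $p$ to a point of norm at most $C_1$.*

*Two given maps with the same linear part have routes with the same sequence of labels.*

*Proof:* In the coordinates given by $H$, the block $w^+$ is, up to $O(\delta^2)$, a translation by some $v=e_8+O(\delta)$. Let $s$ change every sign except the eighth. Then $w^+w_sw^+w_s$ translates by $2v_8e_8$. Composing $H$ with the dilation by $v_8$ turns this into $2e_8$ and does not affect linear maps. Conjugation gives the translations by $\pm e_i$.

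We thus have words satisfying (1) for a finite set of *elementary* maps: these translations, the $u_{ij}(\pm1)$, and the multiplications of a coordinate by $-1$, $2^{\pm1}$ or $d^{\pm1}$. It suffices to factor $f$ into elementary maps so that all intermediate images of $p$ have norm at most $4$.

Write $f(p)=Lp+t$. Halve all coordinates $k$ times, apply a fixed factorization of $L$, translate by $2^{-k}t$, and double all coordinates $k$ times. For large $k$, only the translation needs attention.

Split each coordinate of the translation into equal terms $ce_i$ with $c=\pm(2d)^{-l}$. For $j\ne i$, such a term is obtained by adding $e_j$, applying $u_{ij}(c)$, subtracting $e_j$, and applying $u_{ij}(-c)$. The map $u_{ij}(c)$ is obtained by shrinking $x_j$, applying $u_{ij}(\pm1)$, and restoring $x_j$. Starting from norm at most $1$, all these points have norm at most $3$.

If the writes in the translation part are changed to idles, that part becomes the identity and obeys the same bounds. For two maps with the same $L$, use the same $k$, include both translation parts in both routes, and disable the unwanted one in this way. □

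To *use a gate in the frame $\gamma$* will mean to follow a route from the current frame to $\gamma$, and then apply the gate.

**Lemma 4.4.** *There are even families $X_0,X_1$ in $\Gamma_0$, with $|X_1|=|X_0|+1$, over each of which $\sum\gamma^*=0$.*

*Proof:* The operators $\gamma^*-1$, for $\gamma\in\Gamma_0$, generate an invariant additive subgroup of $\mathfrak g\otimes\mathfrak g^*$. It contains $-|G|$ by (2.1), and hence $-1$ by Lemma 4.1. So there is an integer relation $\sum n_\gamma\gamma^*=0$ with $\sum n_\gamma=1$. Let $X_1$ be the family obtained from it by Remark 2.1, and let $X_0$ consist of the added cosets. □

A *tuning word* uses one gate in each frame of $X_0$ and of $X_1$, relative to its starting frame, and then returns to that frame. There are four tuning words, all with the same routes:

- $t_0$ uses fine on $X_0$ and idle on $X_1$;
- $t_1$ uses idle on $X_0$ and fine on $X_1$;
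- $t_{\rm up}$ uses up throughout;
- $t_{\rm down}$ uses down throughout.

By (4.1), each has perturbed product $\mathrm{id}+O(\delta^2)$. Let $L_1$ be their common length, and put $b=20m+2$ and $K_1=bL_1+1$.

**Lemma 4.5.** *Give each label a real cost, and add costs along words. Suppose that up and down cost within $b\theta$ of $K_1\theta$ and $-K_1\theta$, that the other labels cost at most $b\theta$ in modulus, and that fine costs exactly $\theta>0$ more than idle. If $|s|\le M\theta$, then some concatenation of at most $C(m,M)$ tuning words contains $t_0$ and has cost in $(s-\theta,s]$.*

*Proof:* Put $K_2=L_1(K_1+b)$. The cost of $t_{\rm up}$ lies in $[\theta,K_2\theta]$, and that of $t_{\rm down}$ in $[-K_2\theta,-\theta]$. Start with $K_2$ copies of $t_0$. Append copies of $t_{\rm up}$ or of $t_{\rm down}$ until the cost is in $(s-K_2\theta,s]$. Changing a $t_0$ to $t_1$ adds exactly $\theta$, and at most $K_2-1$ such changes are needed. □

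The last lemma will cancel the error of a probe by further probes whose outcome is known in advance.

**Lemma 4.6.** *Let $\gamma\in\Gamma$ satisfy $|\det\gamma|\le(16R)^{-d}$, and let $c\in\Lambda$. There are integers $n_j$ and maps $\gamma_j^\pm\in\Gamma$ such that $\sum_jn_j(\gamma_j^\pm)^*=\gamma^*$ for each sign. The maps $\gamma_j^+$ and $\gamma_j^-$ have the same linear part, and $\gamma_j^\pm(\mathcal B)$ lies within $1/8$ of $(c\pm\frac12)e_8$.*

*Proof:* Take a diagonal $\gamma_1\in\Gamma_0$ with $\det\gamma_1=\det\gamma$ and $\|\gamma_1\|\le1/(16R)$. Then $\gamma=ce_8+u(t^*)\gamma_1$, where $u(t)$ is a product of shears and coordinate translations with parameters $t=(t_1,\dots,t_l)$, and $t^*\in\Lambda^l$. Put
$$\gamma^\pm(t_0,t)=\big(c\pm\tfrac12(1-t_0)\big)e_8+u(t)\gamma_1 .$$
The operators $\gamma^\pm(t_0,t)^*$ are polynomials, say of degree less than $k$ in each variable. Both equal $\gamma^*$ at $(1,t^*)$.

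Take $h=(2d)^{-N}$ with $(1,t^*)\in h\mathbf Z^{l+1}$. Newton's interpolation formula expresses the value at $(1,t^*)$ as an integer combination of the values on $h\{0,\dots,k-1\}^{l+1}$. Its coefficients do not depend on the polynomial. For large $N$, the maps at these grid points have the required images. □

## 5. SELF-SIMULATION

*Proof of Theorem 3.2:* The words of Section 4 correct errors that depend only on the gate. The machine must also remember its position in a word, and doing so creates errors that depend on the position. We encode the position so that these errors cancel too.

**Step 1. The plan.** Fix a power of two $\eta\le\min\big((16R)^{-2},\mu/(40R)\big)$ such that $\eta\|\gamma F^0_e(y)\|\le2$ for all leaves $e$, all $y\in\mathcal B$, and all $\gamma$ in $X_0\cup X_1\cup\{I\}$.

Write the probe test of the given machine as $\ell_*=\alpha x_8+\beta+\varphi$, as in (A3). From a finite subset of $\Lambda^2$ that depends only on $m$, choose $(\tilde\alpha,\tilde\beta)$ with

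$$|\tilde\alpha-1|,\ |\tilde\beta|\le2\mu,\qquad|\alpha\tilde\alpha-1|,\ |\alpha\tilde\beta+\beta|\le\mu/2.\tag{5.1}$$

For a node $\nu$, define $\gamma_\nu\in\Gamma$ as follows. Put $\ell^0_\nu(y)$ in place $8$, and $\eta$ times the untested coordinates of $y$ in the other places. Then apply $u_{78}(1)$, apply $u_{87}(\tilde\alpha-1)$, and add $\tilde\beta e_8$. We have $|\det\gamma_\nu|\le\eta^{d-1}$ and

$$\big\|\gamma_\nu(y)-\ell^0_\nu(y)(e_7+\tilde\alpha e_8)-\tilde\beta e_8\big\|\le\eta R\qquad(y\in\mathcal B).\tag{5.2}$$

Apply Lemma 4.6 with $c=\tilde\beta$, and then Remark 2.1, noting that $G$ preserves $\mathcal B$. For each sign we obtain four families $Y^\pm_1,\dots,Y^\pm_4$ with these properties:

- $\sum\gamma^*$ equals $-\gamma_\nu^*$ over each of the first three, and $2\gamma^*_\nu$ over the fourth;
- their union $Y^\pm$ is even;
- their members map $\mathcal B$ to within $1/4$ of $\pm e_8/2$;
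- corresponding members for the two signs have equal linear parts.

A *plan* is the following tree of gates. It starts at the root of the decision tree, in the frame $\eta\,\mathrm{id}$. At a node $\nu$ it uses a probe in the frame $\gamma_\nu$. We call this a *real* probe, and the plan branches on its outcome $\pm$. It then uses $\mathrm{probe}_\pm$ in every frame of $Y^\pm$ and passes to the corresponding child of $\nu$.

At a leaf $e$, the plan follows a route to the frame $\eta F^0_e$, runs some tuning words, and returns to its beginning. For sibling leaves with the same exact linear part, we choose the routes on the two branches to have the same labels.

The length of a branch before its tuning words is bounded in terms of $m$. The cost of that part is therefore at most a constant times $\theta$ whenever Lemma 4.5 applies. We allow as many tuning words as that lemma needs to bring such a cost to $k_e\theta$. This gives a finite list of possible plans, depending only on $m$.

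**Step 2. Encoding the position.** The positions in a plan are its *states*. A state that lies in no block is *special*. Every special state is preceded and followed by a block. Let $L_v$ be the linear part of the frame at the state $v$.

A set $S$ of states with a common label is *balanced* if, along each branch from the root to a leaf,

$$\sum_{v\in S\,\cap\,\text{branch}}L_v^{-1}=0.\tag{5.3}$$

We choose a collection of balanced sets. Consider each even family occurring in the plan: the states of one label in a block, a copy of $X_0$ or $X_1$, or a family $Y^\pm$. In it, choose pairs of states with opposite $L_v$ so that every state belongs to between $3$ and $6$ pairs. To do so for opposite classes of sizes $3\le k\le k'\le2k$, join the $j$-th state of the larger class to the states $j,j+1,j+2\pmod k$ of the smaller.

For a real probe $v$, take the three sets $\{v\}\cup Y_i^+\cup Y_i^-$, for $i=1,2,3$. They are balanced, as is seen by applying the sums in Step 1 to constant elements of $\mathfrak g$.

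The *digits* of a state $v$ are the indicators $z_S(v)$ of the chosen sets. At most $7$ of them equal $1$. By adding empty sets we give all plans the same number of digits.

Each $v$ lies in three chosen sets that pairwise meet only in $v$. Let $h_v$ be the sum of their indicators. Then $h_v(v)=3$ and $h_v(u)\le1$ for $u\neq v$, so the digits determine the state. Moreover, $h_v(u)=0$ unless $u$ and $v$ are in the same block or are both special. Consequently, if a set $A$ has at most two states in each block and at most two special states, then

$$u\in A\iff\sum_{v\in A}h_v(u)\ge3.\tag{5.4}$$

Let $o_\pm$ equal $1$ if the current gate is $\mathrm{probe}_\pm$, and $0$ otherwise. Let $v^+$ denote the next state. Each of the following conditions can be written as "a weighted sum of $o_+$, $o_-$ and the digits is at least $3$", with integer weights in $[-1,3]$.

- *The label is $a$.* Give weight $3$ to the sets of label $a$.
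- *The gate is write.* Apply (5.4), since a block has at most one write.
- *$z_S(v^+)=1$.* Apply (5.4) to the set of predecessors of $S$. This is allowed because only the first state of the plan has several predecessors, and the predecessors of that state and of special states are last states of distinct blocks. If $S$ contains the successor of a real probe for the outcome $\pm$, also subtract $o_\mp$. In that case the only other predecessor of $S$ lies in a block, where $o_\mp=0$.

All partial sums of these weighted sums lie in $[-1,21]$.

**Step 3. The program.** The string $o_+,o_-,(z_S(v))_S$ is kept in $x_3$, with $o_+$ on top. Initially $o_+=o_-=0$, and the probe instruction sets one of them to $1$.

The top digit is moved from $x_3$ to $x_5$ by four instructions: divide $x_5$ by $\lambda$, conditionally add $Ke_5$, conditionally add $-Ke_3$, and multiply $x_3$ by $\lambda$. It is moved back in the same way. Inserting conditional additions of $\pm Ke_6$ gives a sequence of instructions that adds $K$ times a weighted sum to $x_6$ and restores $x_3$ and $x_5$. To *guard* an instruction by a condition from Step 2 is to add its sum to $x_6$, issue the instruction, and subtract the sum again.

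The word $\omega$ is kept in the ring. For a multiple $j$ of $m$ with $0\le j\le(m-1)D$, cut $\omega$ at the multiples of $D$ and at $j$. This gives $m$ pieces, counting an empty one if $D$ divides $j$. Load one piece on each ring cell by the maps $x\mapsto(x+\varepsilon K)/2$, with its first digit on top. Pieces before the cut $j$ will use $\mathrm{loop}_+$. The others, and any empty piece, will use $\mathrm{loop}_-$.

A nonempty word without runs longer than $m$ satisfies $\varepsilon_1\sum_i\varepsilon_i2^{-i}\ge2^{-m-1}$. So if a piece is loaded in $x_5$ on a value of modulus at most $C_1$, a loop transfers it in reverse order to $x_6$ and then stops.

The program has five parts.

1. *Start*.
2. The instructions (I3) and (I4), each guarded by its label, and the addition of $e_8$, guarded by "the gate is write".
3. The construction of the string $0,0,(z_S(v^+))_S$ in $x_4$ by scalings and guarded additions of $Ke_4$, followed by the removal of all digits from $x_3$.
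4. Padding, chosen so that every instruction occurs equally often in parts 1–4 for all plans on our list. This is possible because all conditions are now false, and scalings can be inserted in cancelling pairs, shrinking first.
5. For each ring cell in turn, the sequence $\mathsf E_9$, loop, $\mathsf E_9$, $\mathsf E_6$, loop, $\mathsf E_6$, $\mathsf E_9$. Waits are inserted so that each $\mathsf E_9$ meets that cell, and so that the length of the program is a multiple of $m$.

Each sequence in part 5 restores its piece and exchanges $x_5$ with the value beneath the piece. The lengths of the pieces are multiples of $m$, so the waits do not depend on $D$ or $j$. The length of the program therefore depends only on $m$.

If the program is $c_1\cdots c_l$, load $c_1\cdots c_l\bar c_l\cdots\bar c_1$ in $x_1$. Let $J_v^0(p)$ be the point obtained from $p\in\mathbf R^d$ by loading this string, the string $0,0,(z_S(v))_S$, and the pieces. Then
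$$J^0_v(p)=\Delta p+\text{const}+\sum_Sz_S(v)\,\kappa_S,$$
with a fixed diagonal matrix $\Delta$ and fixed vectors $\kappa_S$.

A *sweep* is one pass through the string in $x_1$. It rebuilds that string in $x_2$ and turns the ring a whole number of times. Its final map $\pi_8$ returns the program to $x_1$ and moves the new digits to $x_3$. Hence the exact composition $\Psi^0$ along a sweep from a state $v$ with gate $a$ satisfies

$$\Psi^0J_v^0=J^0_{v^+}\,a.\tag{5.5}$$

If $\|p\|$ and $\|a(p)\|$ are at most $C_1$, all points of this sweep have norm at most $64K$. Every test other than $\ell_*^0$ has its intended sign, and

$$5\mu\le|\ell_\nu^0|\le1/64.\tag{5.6}$$

**Step 4. Determinants.** Define the cost of a label as the sum of the $s_e$ over a sweep with that label. It depends only on the label, because twins have equal linear parts. Let $B$ be the cost of idle. By the padding, $B$ does not depend on the plan.

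The moving leaves occur $2(m-1)D$ times in a sweep, and the other leaves a bounded number of times. For large $D$, condition (A2) therefore gives $B<0$ at $j=0$ and $B>0$ at $j=(m-1)D$. Increasing $j$ by $m$ changes the type of $2m$ moves and of at most two loop instructions. This changes $B$ by at most $(16m+8)\theta$. We can thus fix $j$ with $|B|\le20m\theta$.

A sweep with another label differs from an idle sweep in the linear part of one leaf. So the costs satisfy the hypotheses of Lemma 4.5. Choose the tuning words so that the branch to each leaf $e$ has total cost in $((k_e-1)\theta,k_e\theta]$. Make the same choice for twins. For the yes-leaf of *fine*, use the choice made for its no-leaf, with one $t_0$ changed to $t_1$. This fixes the plan.

For fixed $D$ there are finitely many possibilities for $\omega$, $j$ and the plan. All constants in $O(\cdot)$ below therefore depend only on $m$ and $D$.

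**Step 5. The new maps.** Let $\Psi$ be the composition of the actual maps $F_e$ along a sweep. The sequence of linear parts depends only on the label $[a]$ of the gate $a$. The choice between two twins changes only a translation. Each such choice is a digit $z_S(v)$, a digit $z_S(v^+)$, or a function of the gate. Therefore
$$\Psi(x)=A_{[a]}x+c_a+\sum_Sz_S(v)\,b_{[a],S}+\sum_Sz_S(v^+)\,b'_S .$$
The vectors $b'_S$ do not depend on the label, because all linear parts that do depend on it occur in part 2 of the program. The exact map $\Psi^0$ has the same form, with coefficients that differ by $O(\delta)$. Denote its last coefficients by $b'^0_S$, and put
$$J_v=J_v^0+\sum_Sz_S(v)(b'_S-b'^0_S).$$
Substitute this into the formula for $\Psi$ and use (5.5). The terms in $z_S(v^+)$ cancel, leaving

$$J_{v^+}^{-1}\Psi J_v=\hat a+\sum_Sz_S(v)\,\xi_{[a],S},\qquad \xi_{[a],S}=O(\delta).\tag{5.7}$$

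Here $\hat a=a+O(\delta)$ depends only on the gate and has linear part $\Delta^{-1}A_{[a]}\Delta$. The number $\log(\det\hat a/\det a)$ is the cost of the label, which is $O(\delta^2)$. So the $\hat a$ form a perturbation in the sense of Section 4, with any unused gate taken to be exact.

Let $H$ be given by Lemma 4.3, let $v_0$ be the first state, and put $\Phi(y)=J_{v_0}H(\eta y)$. Let $V_e$ be the concatenation of the sweeps on the branch to $e$. Define $F'_e$ by the identity in statement (1).

We compute $F'_e$ to first order by (4.1), in the coordinates given by $H$.

- Routes and tuning words contribute nothing.
- A real probe and the probes in $Y^\pm$ all have the same error $E$. Together they contribute $(1-3+2)\gamma_\nu^*E=0$.
- For a chosen set $S$, the vector $\xi_{[a],S}$ in (5.7) contributes $\sum L_v^{-1}$ applied to one fixed vector, the sum being over the states of $S$ on the branch. This is zero by (5.3).

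Hence $F'_e=F^0_e+O(\delta^2)$. The branches to twins have the same labels, so twins have the same linear part. Thus (A1) holds for small $\delta$. The number $\log(\det F'_e/\det F_e^0)$ is exactly the cost of the branch. By Step 4, (A2) holds with the same $\theta$.

**Step 6. The new tests.** Let $Q_\nu(y)$ be the point reached from $\Phi(y)$, along the prescribed leaves, when the real probe of $\nu$ is made. Define $\ell'_\nu=\ell_*\circ Q_\nu$. On $\mathcal B$ we have
$$Q_\nu(y)=x^0+Z\gamma_\nu(y)+O(\delta).$$
Here $\|x^0\|\le64K$ and $x^0_8=0$. The matrix $Z$ has norm at most $1$ and preserves the eighth coordinate.

Let $\varphi_1$ be the linear part of $\varphi$, which has norm at most $\mu/(10R)$. By (5.2), $\ell'_\nu=\alpha'\ell_\nu^0+\beta'+\varphi'$, where
$$\alpha'=\alpha\tilde\alpha+\varphi_1\big(Z(e_7+\tilde\alpha e_8)\big),\qquad \beta'=\alpha\tilde\beta+\beta+\varphi(x^0+\tilde\beta Ze_8),$$
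and $|\varphi'|\le2\eta R+O(\delta)$ on $\mathcal B$. Now (5.1) and the choice of $\eta$ give (A3).

Let $y\in P'_e$. Then $|\ell_\nu^0(y)|\le1.1$ at the nodes above $e$. So the frames at both ends of every route on the branch send $y$ to points of norm at most $2$. By Lemma 4.3, the exact sweeps satisfy (5.6). The actual points are within $O(\delta)$ of the exact ones, and in particular lie in $\mathcal B$.

By (A3), $|\ell_\nu-\ell_\nu^0|\le2\mu$ wherever $|\ell_\nu^0|\le0.9$ in $\mathcal B$. Hence the tests in (5.6) satisfy $\mu\le\pm\ell_\nu\le1$ with the intended sign. So do the probes in $Y^\pm$, whose exact values lie in $\pm[\frac14,\frac34]$. A real probe has the value $\ell'_\nu(y)$, which satisfies these inequalities because $y\in P'_e$. This proves (1).

For the exact machine, the matrices in (2) are products of the linear part of a frame, possibly a map from $\mathcal G$, a permutation, and a diagonal matrix. The diagonal entries lie between $c(m)2^{-D}$ and $1$, for some $c(m)>0$. The frames come from a finite list that is independent of $D$. For small $\delta$, the perturbation changes the norms of these matrices and of their inverses by at most a factor $2$. This proves (2). A sweep has $2l+2(m-1)D$ steps, which bounds the length of $V_e$.

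Finally, the leaves of *start* divide a concatenation into sweeps. The moving leaves of a sweep spell $\omega$, which determines the plan. The conditional translations spell the digits of the state, which determine the branch taken. This proves (3). □

## 6. STABILITY PROPERTIES

A *cycle* of a machine is a periodic sequence of leaves that is followed by a periodic point. Sequences differing by a shift are identified. If $A_t$ are the linear parts along a cycle, its *amplification* is
$$\max_t\sum_{s\le t}\|A_{t-1}\cdots A_s\|,$$
where the term $s=t$ equals $1$.

Put $M=C_2^3D2^D$, and fix $D$ so large that Theorem 3.2 applies and $M^{m-3}\le2^{(m-2)D}$. Then fix a small $\delta$. From now on, $C$ denotes constants that depend only on these choices.

**Lemma 6.1.** *For every $k\ge0$, every $\delta$-admissible machine has at least $M^{(m-3)k}$ cycles of amplification at most $CM^k$.*

*Proof:* The exact map of the rest leaf is linear, and its $m$-th power has norm at most $1/2$. For small $\delta$, the actual map therefore has a fixed point near $0$, which lies in its domain and has bounded amplification. This settles $k=0$.

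Assume the statement for $k$. For each $\omega\in\Omega_D$, apply it to the machine given by Theorem 3.2. By (1), replacing each leaf $e$ by $V_e$ turns the cycles of that machine into cycles of the original one. By (3), all the cycles so obtained are distinct. Their number is at least $2^{(m-2)D}M^{(m-3)k}\ge M^{(m-3)(k+1)}$.

A product of linear parts along a new cycle has the form $LA'\tilde L^{-1}$. Here $A'$ is a product along the old cycle, and $L$ and $\tilde L$ are as in (2). Each old time corresponds to at most $C_2D$ new times. So the amplification is multiplied by at most $M$. □

**Lemma 6.2.** *If $n\ge m+1139$, there is a nonempty open set $\mathcal U\subset\mathbf R^{n\times n}$ with the following property. For each $\mathbf W\in\mathcal U$, the map $T^{10}$ acts as a $\delta$-admissible machine on an affine copy of the domains $P_e$, and the saturated neurons record the leaf taken. There is $r_1>0$, independent of $\mathbf W$, such that $T$ is affine within distance $r_1$ of every point met during these ten steps.*

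*Proof:* Keep the exact tests, and multiply each $f_e$, as a map of $\mathbf R^9$, by $\exp(s_e/9)$. Take $s_e=k_e\theta$, except that $s_e=\pm\theta/2$ for the two leaves of *fine*. For small $\theta$, this machine satisfies all the inequalities of Definition 3.1 strictly. We first realize it by one network.

A number $x$ is represented by the activity $\frac12+x/N$, with $N$ large. There are $m-1$ *ring neurons*, which always hold $x_{10},\dots,x_d$. The other neurons form layers $0,\dots,9$, of which one is active at a time.

Each layer has a clock neuron, whose activity $1$ supplies the constant terms. It gives weight $2$ to the next clock. It gives a large negative weight to every neuron outside the ring and the next layer, including any neurons left over.

Extend the decision tree by single children so that every leaf has depth $8$. For $t\le8$, layer $t$ has nine neurons for $x_1,\dots,x_9$ and one neuron for each node of depth $t$. Let $y_\nu$ be the activity of the node $\nu$. Its two children receive
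$$\tfrac12\pm\ell_\nu^0(x)/\mu-N'(1-y_\nu),$$
with $N'$ large. A single child receives $2-N'(1-y_\nu)$. The root receives weight $2$ from the clock of layer $9$.

Each of the ten steps copies $x$ to the next layer and the ring neurons, applying $\rho$ as it does so. In the step into layer $9$, the map $f_e$ is applied after $\rho$. For this purpose, layer $9$ has a group of nine neurons for each leaf, with twins sharing one group. The linear part of $f_e$ gives the weights into the group, and the leaf neuron supplies the translation. A large multiple of $1-\sum y_e$, summed over the leaves of the group, is subtracted, so that the other groups stay at $0$. The next step reads the sum of the groups.

The ten steps thus perform $\rho f_e\rho^9$. The extended tree has at most $292$ nodes, so the layers use at most $90+292+1+9\cdot84=1139$ neurons.

For $x$ in the compact set $P_e$, every argument of $\sigma$ stays a fixed distance from $0$ and $1$. The same neurons are therefore saturated for all nearby matrices and all nearby states. This gives $r_1$. It also shows that $T^{10}$ acts on $P_e$ by an affine map that depends continuously on $\mathbf W$.

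The linear part of this map is the product of the submatrices of $\mathbf W$ indexed by the successive sets of unsaturated neurons. These sets are the same for twins. So twins have equal linear parts for every nearby $\mathbf W$. The remaining conditions of Definition 3.1 persist by continuity. □

*Proof of Theorem 3.1:* Choose $m$ prime to $10$ with $n-1142\le m\le n-1139$. Take a bounded set $\mathcal U$ from Lemma 6.2, and let $\mathbf W\in\mathcal U$.

The cycles of Lemma 6.1 give $M^{(m-3)k}$ distinct cycles $(\mathbf x_t)$ of the network. A product of derivatives of $T$ along such a cycle is a product of linear parts of the machine, with at most ten further factors at each end. Hence
$$\sum_{s\le t}\|DT(\mathbf x_{t-1})\cdots DT(\mathbf x_s)\|\le CM^k\qquad\text{for all }t.$$
In particular these products tend to zero, and the cycle is asymptotically stable.

Suppose that $CM^kr<r_1$, and let $(\mathbf y_t)$ be an $r$-orbit with $\mathbf y_0=\mathbf x_0$. As long as it stays within $r_1$ of $(\mathbf x_t)$, the difference $\mathbf y_t-\mathbf x_t$ is the sum of the earlier noise terms multiplied by the products above. By induction, $\|\mathbf y_t-\mathbf x_t\|\le CM^kr<r_1$ for all $t$. If the noise is switched off at any time, the same formula shows that the difference tends to zero. So the cycle is $r$-stable.

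For small $r$, take the largest $k$ with $CM^kr<r_1$. The number of $r$-stable cycles is then at least
$$M^{(m-3)k}\ge\Big(\frac{r_1}{CMr}\Big)^{m-3}.$$
Since $m-3\ge n-1145$, this exceeds $r^{-(n-1200)}$ for all $r$ below some $r_0$ that does not depend on $\mathbf W$. □

## 7. CONCLUSIONS

Isolated fixed points limit a saturated linear network to a bounded number of bits per neuron. Cycles remove this limit. With a fixed overhead of 1200 neurons, every remaining neuron can hold $\log_2(1/r)$ bits forever at noise level $r$, which is all that volume permits. The weights need only a fixed accuracy, which does not increase with the number of bits stored.

The result is one of existence. The set $\mathcal U$ and the level $r_0$ obtained here are extremely small, the positions of the cycles depend on $\mathbf W$, and no learning rule is provided. We have not determined the least constant that can replace 1200.
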